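# Optimal High-Probability Generalization Bounds for Algorithms with Small Mean Influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a pointwise uniformly stable algorithm, the best known high-probability generalization bounds scale with the root mean square of $n$ worst-case sensitivities. We show that both the worst case and the square can be dropped. Let $\hat\beta_i$ be the change caused by resampling the $i$-th example of the dataset actually drawn. For losses or gradients bounded by $M$ and every even $p$, we bound the $L_p$-norm of the generalization gap by a universal constant times
$$M\sqrt{p/n}+\Big\|\frac1n\sum_{i=1}^n\min\{M,p\hat\beta_i\}\Big\|_p .$$
The bound involves neither $\log n$ nor the dimension, and the influential examples may depend on the data. We prove a matching lower bound for every deterministic sensitivity profile, a sharper bound for small training errors, and bounds for stochastic gradient descent. The main tool is a moment inequality in Hilbert spaces, proved by applying Stokes' theorem along the monotone paths of the discrete cube.

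*Keywords:* Learning Theory, Algorithmic Stability, Concentration Inequalities, Stochastic Gradient Descent

## 1. Introduction

A learning algorithm is stable if replacing one training example has little effect on its output. To bound the generalization gap in expectation, it suffices that this effect be small on average [18, 12]. The sharpest high-probability bounds ask for much more: the effect must be small for every dataset [1, 7, 2].

Fan and Lei [5] relaxed this requirement by giving each position $i$ its own worst-case sensitivity $\beta_i$. For gradients bounded by $M$, they proved that with probability at least $1-\delta$
$$\|\nabla F(A(S))-\nabla F_S(A(S))\|\lesssim M\sqrt{\frac{\log(1/\delta)}{n}}+\Big(\frac1n\sum_{i=1}^n\beta_i^2\Big)^{\frac12}\log n\,\log(1/\delta),\tag{1.1}$$
and likewise for function values. Here $A(S)$ is the model learned from a dataset $S$ of size $n$, $F$ and $F_S$ are the population and empirical risks, and $\lesssim$ hides a universal constant. Nguyen-Cung and Nguyen [15] recently removed the factor $\log n$. Three issues remain.

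- Each $\beta_i$ is a supremum over datasets. For a symmetric algorithm these suprema coincide, even if only a few examples matter in a typical dataset. Can we use the sensitivities of the dataset actually drawn?
- If $k$ examples have sensitivity $M$ and the others have none, the root mean square is $M\sqrt{k/n}$ while the mean is $Mk/n$. What is the correct dependence on the sensitivities?
- As explained in [5, Remark 7], the supremum prevents small losses along the trajectory of stochastic gradient descent (SGD) from entering the bound. Can a high-probability analysis keep this information?

We answer all three questions. Our contributions are the following.

- We prove a moment inequality for dependent Hilbert-valued sums that needs only the $L_p$-norm of a sum of random, truncated influences.
- We deduce the bound in the abstract. In particular, the optimal rate for $\beta$-uniformly stable algorithms already holds when $\frac1n\sum_i\hat\beta_i\le\beta$.
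- We show that the exact worst-case rate under pointwise uniform stability is $M\sqrt{\log(1/\delta)/n}+\frac1n\sum_i\min\{M,\beta_i\log(1/\delta)\}$, for every profile $(\beta_i)$.
- We give trajectory-dependent bounds for SGD on convex and nonconvex problems.

Section 2 discusses earlier work. Section 3 states the main results and Section 4 applies them to SGD. Sections 5 and 6 contain the proofs, and Section 7 concludes. The Appendix records two known inequalities.

## 2. Related Work

### 2.1. From Stability to Generalization

Bousquet and Elisseeff [1] gave exponential bounds for $\beta$-uniformly stable algorithms. After the improvements in [6, 7], Bousquet, Klochkov and Zhivotovskiy [2] reached the stability term $\beta\log n\log(1/\delta)$ through a moment inequality. Fan and Lei [5] extended that inequality to Hilbert spaces and unequal sensitivities. Nguyen-Cung and Nguyen removed $\log n$, first for scalars [14] and then in Hilbert spaces [15]. Matching lower bounds for equal sensitivities appear in [4, 15]. The works closest to ours are [5] and [15], and both use deterministic sensitivities.

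Locally elastic stability [3] lets the sensitivity depend on the removed example and the test point. Yuan and Li [19] assume a moment bound on each individual sensitivity and retain a factor $\log n$. We take the moment after averaging over the examples, which can give a much smaller quantity (Remark 3).

### 2.2. Stability of Gradient Methods

Hardt, Recht and Singer [10] analyzed SGD through the Lipschitz constants of its update maps. Lei and Ying [12] introduced on-average model stability, which brings the losses along the trajectory into bounds in expectation. Pointwise stability bounds for convex and strongly convex SGD were derived in [5].

## 3. Main Results

### 3.1. Problem Setup

Let $S=(z_1,\dots,z_n)$ and $S'=(z_1',\dots,z_n')$ be independent i.i.d. samples from a distribution on $\mathcal Z$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by $z_i'$. An algorithm $A$ returns a model $A(S)\in\mathcal W$. For a loss $f$, put $F(\mathbf w)=\mathbb E_zf(\mathbf w;z)$ and $F_S(\mathbf w)=\frac1n\sum_if(\mathbf w;z_i)$.

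Let $\mathcal H$ be a real separable Hilbert space. For $\phi:\mathcal W\times\mathcal Z\to\mathcal H$, define
$$\operatorname{Gap}(\phi)=\mathbb E_z\phi(A(S);z)-\frac1n\sum_{i=1}^n\phi(A(S);z_i).$$
Taking $\phi=f$ gives the gap in function values. Taking $\phi=\nabla f$ gives the gap in gradients, provided differentiation commutes with expectation, which we assume.

All functions and suprema are assumed measurable. We write $[n]=\{1,\dots,n\}$ and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. For $\delta\in(0,1/e]$, let $p_\delta$ be the smallest even integer not below $\log(1/\delta)$, so that $p_\delta\le2\log(1/\delta)$. By Markov's inequality,
$$\|X\|\le e\|X\|_{p_\delta}\quad\text{with probability at least }1-\delta.\tag{3.1}$$

### 3.2. Concentration Inequality

Let $\mathbf Z=(Z_1,\dots,Z_n)$ have independent coordinates, let $\mathbf Z'$ be an independent copy, and let $\mathbf Z^{(j)}$ be $\mathbf Z$ with $Z_j$ replaced by $Z_j'$. Consider functions $g_i:\mathcal Z^n\times\mathcal Z\to\mathcal H$ with $\mathbb E[g_i(\mathbf Z;Z_i')\mid\mathbf Z]=0$. Put
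$$D_i=g_i(\mathbf Z;Z_i)-g_i(\mathbf Z;Z_i'),\qquad V=\sum_{i=1}^n\|D_i\|.$$
The influence of coordinate $j$ is the random variable
$$\mathsf I_j=\max_{i\in[n]}\ \max_{y\in\{Z_i,Z_i'\}}\big\|g_i(\mathbf Z;y)-g_i(\mathbf Z^{(j)};y)\big\|.$$
The following theorem is proved in Section 5.1.

**Theorem 1.** *Let $p\ge2$ be even, let $M>0$, and put $N=\|\sum_iD_i\|_p$. Then $\|\sum_ig_i(\mathbf Z;Z_i)\|_p\le N$, and the following hold.*

*(a) If $\|D_i\|\le M$ almost surely for all $i$, then*
$$N\le3\sqrt{pM\|V\|_{p/2}}+pM+350\Big\|\sum_{j=1}^n\min\{M,p\,\mathsf I_j\}\Big\|_p .$$
*The first term is at most $3M\sqrt{np}$.*

*(b) If $\|D_i\|_p\le M$ for all $i$, and $\mathsf I_j\le\beta_j$ almost surely for constants $\beta_j$, then*
$$N\le3M\sqrt{np}+350\,p\sum_{j=1}^n\beta_j .$$

**Remark 1.** Theorem 1 of [5] concerns functions $\tilde g_i(\mathbf Z)$ that have zero mean over $Z_i$, satisfy $\|\mathbb E[\tilde g_i\mid Z_i]\|\le M_0$, and change by at most $\beta_j$ in each coordinate $j\ne i$. This is the case $g_i(\mathbf z;y)=\tilde g_i(z_1,\dots,z_{i-1},y,z_{i+1},\dots,z_n)$.

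Lemma A.1, applied given $Z_i$, yields $\|D_i\|_p\le2M_0+5(p\sum_j\beta_j^2)^{1/2}$. Part (b) then gives
$$\Big\|\sum_i\tilde g_i\Big\|_p\lesssim M_0\sqrt{np}+p\Big(n\sum_j\beta_j^2\Big)^{1/2},$$
and rounding $p$ up extends this to all real $p\ge2$. Thus Theorem 1 contains the inequality of [5] in the logarithm-free form of [15]. The main advance is part (a), which assumes no deterministic bound on the influences beyond boundedness of the $D_i$.

The results of [15] also cover sensitivities depending on both $i$ and $j$, and sampling terms involving a variance. We do not claim to subsume those refinements.

### 3.3. Stability and Generalization

**Definition 1 (Mean Influence).** The influence of the $i$-th example on $A$, measured by $\phi$, is
$$\hat\beta_i=\sup_z\|\phi(A(S);z)-\phi(A(S^{(i)});z)\|.$$
For $M>0$, the truncated mean influence of order $p$ is
$$\mathcal E_p=\Big\|\frac1n\sum_{i=1}^n\min\{M,p\hat\beta_i\}\Big\|_p\le p\Big\|\frac1n\sum_{i=1}^n\hat\beta_i\Big\|_p .$$

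In this notation, $A$ is $\boldsymbol\beta$-pointwise uniformly stable [5] if $\hat\beta_i\le\beta_i$ for all $i$, $S$ and $S'$. The next theorem is proved in Section 5.2.

**Theorem 2 (Generalization via Function Values and Gradients).** *Assume $\|\phi(A(S);z)\|\le M$ for all $S$ and $z$. For every even $p\ge2$,*
$$\|\operatorname{Gap}(\phi)\|_p\le8M\sqrt{p/n}+700\,\mathcal E_p .$$
*Hence, for $\delta\in(0,1/e]$, with probability at least $1-\delta$,*
$$\|\operatorname{Gap}(\phi)\|\lesssim M\sqrt{\log(1/\delta)/n}+\mathcal E_{p_\delta}.$$

**Remark 2.** If $\frac1n\sum_i\hat\beta_i\le\beta$ almost surely, the stability term is $O(\beta\log(1/\delta))$, just as under $\beta$-uniform stability. Under pointwise uniform stability we get
$$\|\operatorname{Gap}(\phi)\|\lesssim M\sqrt{\frac{\log(1/\delta)}n}+\frac1n\sum_{i=1}^n\min\{M,\beta_i\log(1/\delta)\}.\tag{3.2}$$
This improves Theorems 2 and 3 of [5] and the root-mean-square stability term of [15]. For a deterministic profile, one can also reach (3.2) from [15] by grouping indices with comparable $\beta_i$ and conditioning. That argument is unavailable for Theorem 2, where the groups would depend on the sample.

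**Remark 3.** Suppose the examples have real scores with a continuous distribution. Let $A$ be any function of the $k$ highest-scoring examples, and let $\phi$ be any map bounded by $M$. Let $Y$ count the points of $S'$ that score above the $k$-th highest score in $S$. At most $k+Y$ influences are nonzero.

If $Y\ge t$, then at least $t$ of the top $k+t$ points of the pooled sample come from $S'$. For integers $t\ge3k$, this has probability at most $e^{-t/8}$, by Hoeffding's inequality for sampling without replacement [11]. Thus $\mathcal E_p\lesssim M(k+p)/n$, and the gap has order at most $M\sqrt{p/n}$ whenever $k\le\sqrt n$.

In contrast, every worst-case $\beta_i$ can be of order $M$, which makes the bounds of [5, 15] trivial. The individual moments $\|\hat\beta_i\|_p$ can be of order $M(k/n)^{1/p}$. Even the realized root mean square can be of order $M\sqrt{k/n}$.

Our next result shows that (3.2) is optimal for every profile. The proof is in Section 5.3.

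**Theorem 3 (Lower Bound).** *There is a universal $c>0$ with the following property. Let $1\le p\le n$, $M>0$ and $\boldsymbol\beta\in[0,\infty)^n$. There are a distribution, a loss with values in $[0,M]$, and an algorithm that is $\boldsymbol\beta$-pointwise uniformly stable in function values, such that with probability at least $ce^{-p}$*
$$\operatorname{Gap}(f)\ge c\Big(M\sqrt{\frac pn}+\frac1n\sum_{i=1}^n\min\{M,p\beta_i\}\Big).$$
*The same holds for $\|\operatorname{Gap}(\nabla f)\|$, with a loss satisfying $\|\nabla f(A(S);z)\|\le M$ and an algorithm that is $\boldsymbol\beta$-pointwise uniformly stable in gradients.*

Taking $p=\frac12\log(1/\delta)$ matches (3.2) for $e^{-2n}\le\delta\le\delta_0$, where $\delta_0$ is universal.

### 3.4. Sharper Generalization Bounds

The sampling term improves when the training error is small. The proof is in Section 5.2.

**Theorem 4.** *Assume $0\le f(A(S);z)\le M$ for all $S$ and $z$, and define $\mathcal E_p$ with $\phi=f$. For every even $p\ge2$,*
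$$\|F(A(S))-F_S(A(S))\|_p\lesssim\sqrt{\frac{pM\|F_S(A(S))\|_{p/2}}n}+\frac{pM}n+\mathcal E_p .$$

## 4. Applications to Stochastic Gradient Descent

Let $\mathcal W=\mathbb R^d$ and assume that each $f(\cdot;z)$ is nonnegative, $G$-Lipschitz and $L$-smooth. Starting from a fixed $\mathbf w_1$, SGD computes
$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla f(\mathbf w_t;z_{j_t})$$
and returns $A(S)=\mathbf w_{T+1}$. The indices $j_1,\dots,j_T$ may have any law independent of $(S,S')$.

### 4.1. Stability Bounds

Let $\xi_t$ be a Lipschitz constant of $\mathbf w\mapsto\mathbf w-\eta_t\nabla f(\mathbf w;z)$ that is valid for all $z$. One can always take $\xi_t=1+L\eta_t$. If $f$ is convex and $\eta_t\le2/L$, one can take $\xi_t=1$ [10]. Put
$$\alpha_t=\eta_t\prod_{s=t+1}^T\xi_s,\qquad\zeta_t=\|\nabla f(\mathbf w_t;z_{j_t})-\nabla f(\mathbf w_t;z'_{j_t})\|\le2G.$$
We use the recursion of [10, 12] in a form that involves only the run on $S$.

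**Lemma 5.** *For every $i\in[n]$, $\ \|A(S)-A(S^{(i)})\|\le\sum_{t:\,j_t=i}\alpha_t\zeta_t$.*

### 4.2. Generalization Bounds

In the next corollary, norms and probabilities include the randomness of the indices. The proofs are in Section 6.

**Corollary 6 (Generalization of SGD).** *Let $\delta\in(0,1/e]$ and $p=p_\delta$. With probability at least $1-\delta$,*
$$\|\operatorname{Gap}(\nabla f)\|\lesssim G\sqrt{\frac pn}+\mathfrak T,\qquad\mathfrak T=\frac1n\Big\|\sum_{t=1}^T\min\{G,pL\alpha_t\zeta_t\}\Big\|_p .$$

1. *If $f$ is convex and $\eta_t\le2/L$, we can take $\mathfrak T\le\frac{pL}n\|\sum_t\eta_t\zeta_t\|_p$.*
2. *Without convexity, if $\eta_t\le a/(Lt)$ for some $a>0$, we can take $\mathfrak T\le\frac{2G}n(1+\frac1a)(ap)^{\frac1{1+a}}T^{\frac a{1+a}}$.*

*If also $f(A(S);z)\le M$ always holds, then with probability at least $1-\delta$,*
$$|\operatorname{Gap}(f)|\lesssim\sqrt{\frac{pM\|F_S(A(S))\|_{p/2}}n}+\frac{pM}n+\frac1n\Big\|\sum_{t=1}^T\min\{M,pG\alpha_t\zeta_t\}\Big\|_p .$$

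**Remark 4.** A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$. Therefore
$$\zeta_t\le\sqrt{2L}\big(f^{1/2}(\mathbf w_t;z_{j_t})+f^{1/2}(\mathbf w_t;z'_{j_t})\big),$$
and small training and test losses along the trajectory now improve a high-probability bound.

There is a gain even with the crude estimate $\zeta_t\le2G$. Consider one nonconvex pass with $j_t=t$ and $\eta_t=1/(Lt)$. Lemma 5 gives the gradient profile $\beta_i=2G\min\{1,\frac{n+1}{i(i+1)}\}$, whose root mean square has order $Gn^{-1/4}$. Corollary 6 bounds the gradient gap by $O(G\sqrt{\log(1/\delta)/n})$.

## 5. Proofs on Connecting Stability and Generalization

### 5.1. Proof of Theorem 1

We first bound the $p$-th moment of a sum on the discrete cube by weighted sums over paths (Lemma 7). We then bound the path sums by a moment of the total influence (Lemma 8). Symmetrization completes the proof.

Fix a map $u=(u_1,\dots,u_n):\{-1,1\}^n\to\mathcal H^n$ and a level $r\in(0,\infty]$. Define
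$$\Sigma(x)=\sum_{i=1}^nx_iu_i(x),\qquad\Delta(x,y)=\max_i\|u_i(x)-u_i(y)\|,\qquad\Delta_r=\min\{\Delta,r\}.$$
Both $\Delta$ and $\Delta_r$ satisfy the triangle inequality.

Let $\Pi_k$ be the set of paths $\pi=(x^0,\dots,x^k)$ in which step $l$ switches one coordinate $j_l$ from $-1$ to $1$. The directions are then distinct, and we write $J_\pi=\{j_1,\dots,j_k\}$. The set $\Pi_0$ consists of the vertices, and $\Pi_k$ is empty for $k>n$. Put
$$W_\pi=\prod_{l=1}^k\Delta_r(x^{l-1},x^l),\qquad m_{\pi,i}=\max_l\|u_i(x^l)\|,$$
$$m_\pi=\sum_{i\in J_\pi}m_{\pi,i},\qquad H_\pi=\max_l\|\Sigma(x^l)\|+m_\pi .$$
Empty products and zeroth powers equal one, and $1/\infty=0$.

**Lemma 7 (Path Inequality).** *For every even $p\ge2$,*
$$\begin{aligned}\sum_x\|\Sigma(x)\|^p\le{}&\sum_{k=1}^pp^k\sum_{\pi\in\Pi_k}W_\pi\Big(1+\frac{2(k+1)m_\pi}{pr}\Big)H_\pi^{p-k}\\&+\sum_{k=0}^{p-2}p^{k+1}\sum_{\pi\in\Pi_k}W_\pi\sum_{i=1}^nm_{\pi,i}(m_\pi+m_{\pi,i})(H_\pi+m_{\pi,i})^{p-k-2}.\end{aligned}\tag{5.1}$$

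*Proof.* **Step 1: integrals over simplices.** There are finitely many vectors $u_i(x)$, so we may assume that $\mathcal H$ is finite-dimensional. Let $\Gamma$ be a standard Gaussian vector in $\mathcal H$, and let $\gamma$ be the $p$-th moment of a standard normal variable. Then $\mathbb E\langle\Gamma,h\rangle^p=\gamma\|h\|^p$, and Hölder's inequality gives
$$\mathbb E\prod_{a=1}^p|\langle\Gamma,h_a\rangle|\le\gamma\prod_{a=1}^p\|h_a\|.\tag{5.2}$$

Put $U(x)=(\langle\Gamma,u_i(x)\rangle)_{i\in[n]}\in\mathbb R^n$, and denote the coordinates of $\mathbb R^n$ by $v_1,\dots,v_n$. For a list of vertices $\sigma=(y^0,\dots,y^k)$, let $\int_\sigma$ denote integration of a $k$-form over the oriented affine simplex with vertices $U(y^0),\dots,U(y^k)$. The simplex may be degenerate. Explicitly,
$$\int_\sigma\psi\,\mathrm dv_{i_1}\wedge\dots\wedge\mathrm dv_{i_k}=\frac1{k!}\det\big(U_{i_a}(y^l)-U_{i_a}(y^{l-1})\big)_{a,l=1}^k\ \mathbb E_t\,\psi\Big(\sum_{l=0}^kt_lU(y^l)\Big),$$
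where $t$ is uniform on the probability simplex. For $k=0$ this is evaluation at $U(y^0)$.

Write $\Delta[\sigma]=\prod_{l=1}^k\Delta(y^{l-1},y^l)$. Let $\lambda_1,\dots,\lambda_{p-k}$ be linear forms on $\mathbb R^n$ that do not depend on $\Gamma$. They act on $\mathcal H^n$ with the same coefficients. Expand the determinant into its $k!$ terms, apply (5.2) for fixed $t$, and use convexity of the norm. This gives
$$\mathbb E_\Gamma\Big|\int_\sigma\lambda_1\cdots\lambda_{p-k}\,\mathrm dv_{i_1}\wedge\dots\wedge\mathrm dv_{i_k}\Big|\le\gamma\,\Delta[\sigma]\prod_{a=1}^{p-k}\max_l\|\lambda_a(u(y^l))\|.\tag{5.3}$$

**Step 2: a cutoff.** Define
$$\chi(\sigma)=1-\frac1r\max_{x,y\in\sigma}\Delta_r(x,y)\in[0,1].$$
This number does not depend on $\Gamma$. If $\chi(\sigma)>0$, then $\Delta=\Delta_r$ on $\sigma$. Let $\pi\setminus l$ be the list $\pi$ with $x^l$ omitted. We claim that
$$\chi(\pi)\Delta[\pi]\le W_\pi,\qquad|\chi(\pi)-\chi(\pi\setminus l)|\,\Delta[\pi\setminus l]\le\frac{2W_\pi}r,\tag{5.4}$$
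where $k\ge1$ in the second inequality.

The first inequality is immediate. For the second, note that $0\le\chi(\pi)\le\chi(\pi\setminus l)$, so we may assume $\chi(\pi\setminus l)>0$. Write $d_a=\Delta_r(x^{a-1},x^a)$. Removing a vertex lowers the $\Delta_r$-diameter by at most the distance from that vertex to any remaining one. For $0<l<k$, the left side is therefore at most
$$\frac{\min\{d_l,d_{l+1}\}}r\,(d_l+d_{l+1})\prod_{a\ne l,l+1}d_a\le\frac{2W_\pi}r.$$
For $l\in\{0,k\}$, the same reasoning gives $W_\pi/r$.

**Step 3: a recursion from Stokes' theorem.** Let $P_k$ be the $k$-th derivative of $s\mapsto s^{p-1}$. For $k<p$ it is a monomial of degree $p-1-k$ with coefficient at most $p^k$, and $P_p=0$.

For $\pi\in\Pi_k$ and $i\notin J_\pi$, let $x_i^\pi$ be the constant value of coordinate $i$ along $\pi$. Put
$$s_\pi=\sum_{i\notin J_\pi}x_i^\pi v_i,\qquad\omega_\pi=\mathrm dv_{j_1}\wedge\dots\wedge\mathrm dv_{j_k}.$$
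Let $\iota$ be contraction with the radial vector field:
$$\iota(\mathrm dv_{i_1}\wedge\dots\wedge\mathrm dv_{i_k})=\sum_{a=1}^k(-1)^{a-1}v_{i_a}\,\mathrm dv_{i_1}\wedge\dots\wedge\widehat{\mathrm dv_{i_a}}\wedge\dots\wedge\mathrm dv_{i_k}.$$
For $1\le k\le p$, define the $(k-1)$-form $\vartheta_\pi=P_{k-1}(s_\pi)\,\iota\omega_\pi$. We have the three identities
$$\mathrm d(\iota\omega_\pi)=k\omega_\pi,\qquad\iota(\mathrm ds_\pi\wedge\omega_\pi)=s_\pi\omega_\pi-\mathrm ds_\pi\wedge\iota\omega_\pi,\qquad sP_k(s)=(p-k)P_{k-1}(s).$$
Together they give
$$\mathrm d\vartheta_\pi=pP_{k-1}(s_\pi)\,\omega_\pi-P_k(s_\pi)\,\iota(\mathrm ds_\pi\wedge\omega_\pi).\tag{5.5}$$

Introduce
$$\begin{aligned}\mathcal A_k&=\sum_{\pi\in\Pi_k}\chi(\pi)\int_\pi P_{k-1}(s_\pi)\,\omega_\pi,\\\mathcal B_k&=\sum_{\pi\in\Pi_k}\chi(\pi)\sum_{i\notin J_\pi}x_i^\pi\int_\pi P_k(s_\pi)\,\iota(\mathrm dv_i\wedge\omega_\pi),\\\mathcal C_k&=\sum_{\pi\in\Pi_k}\chi(\pi)\sum_{i\notin J_\pi}x_i^\pi\int_\pi P_k(s_\pi-x_i^\pi v_i)\,\iota(\mathrm dv_i\wedge\omega_\pi),\\\mathcal R_k&=\sum_{\pi\in\Pi_k}\sum_{l=0}^k(-1)^l\big(\chi(\pi)-\chi(\pi\setminus l)\big)\int_{\pi\setminus l}\vartheta_\pi .\end{aligned}$$
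Here $\mathcal B_k$ and $\mathcal C_k$ are also defined for $k=0$.

Stokes' theorem for an affine simplex states that $\int_\pi\mathrm d\vartheta_\pi=\sum_l(-1)^l\int_{\pi\setminus l}\vartheta_\pi$. Multiply by $\chi(\pi)$, sum over $\pi$ and use (5.5):
$$p\mathcal A_k-\mathcal B_k=\mathcal R_k+\sum_{\pi\in\Pi_k}\sum_{l=0}^k(-1)^l\chi(\pi\setminus l)\int_{\pi\setminus l}\vartheta_\pi .\tag{5.6}$$

We show that the double sum equals $\mathcal C_{k-1}$. For $0<l<k$, exchanging the directions $j_l$ and $j_{l+1}$ is an involution of $\Pi_k$. It preserves $\pi\setminus l$ and $s_\pi$ and reverses the sign of $\omega_\pi$. These terms therefore cancel.

The remaining pairs $(\pi,l)$, with $l\in\{0,k\}$, correspond bijectively to the pairs $(\sigma,i)$ with $\sigma=\pi\setminus l\in\Pi_{k-1}$ and $i\notin J_\sigma$.

- If $x_i^\sigma=1$, then $\pi$ is $\sigma$ preceded by a step in direction $i$. Here $l=0$ and $\omega_\pi=\mathrm dv_i\wedge\omega_\sigma$.
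- If $x_i^\sigma=-1$, then $\pi$ is $\sigma$ followed by such a step. Here $l=k$ and $\omega_\pi=(-1)^{k-1}\mathrm dv_i\wedge\omega_\sigma$.

In both cases $(-1)^l\omega_\pi=x_i^\sigma\,\mathrm dv_i\wedge\omega_\sigma$ and $s_\pi=s_\sigma-x_i^\sigma v_i$. The double sum is thus $\mathcal C_{k-1}$, and (5.6) implies
$$|\mathcal B_{k-1}|\le|\mathcal B_k|+p|\mathcal A_k|+|\mathcal R_k|+|\mathcal B_{k-1}-\mathcal C_{k-1}|.$$
We have $\mathcal B_0=\sum_x\langle\Gamma,\Sigma(x)\rangle^p$ and $\mathcal B_p=0$. Also $\mathcal B_{p-1}=\mathcal C_{p-1}$, because $P_{p-1}$ is constant. Iterating and taking expectations gives
$$\gamma\sum_x\|\Sigma(x)\|^p\le\sum_{k=1}^p\mathbb E_\Gamma\big(p|\mathcal A_k|+|\mathcal R_k|\big)+\sum_{k=0}^{p-2}\mathbb E_\Gamma|\mathcal B_k-\mathcal C_k|.\tag{5.7}$$

**Step 4: estimating the terms.** At every vertex of $\pi$,
$$\|s_\pi(u(x^l))\|=\Big\|\Sigma(x^l)-\sum_{i\in J_\pi}x_i^lu_i(x^l)\Big\|\le H_\pi .$$
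The coefficients of $\iota\omega_\pi$ are $\pm v_j$ with $j\in J_\pi$, so in (5.3) they contribute a total factor of at most $m_\pi$. By (5.3) and (5.4),
$$\mathbb E_\Gamma|\mathcal A_k|\le\gamma p^{k-1}\sum_{\pi\in\Pi_k}W_\pi H_\pi^{p-k},\qquad\mathbb E_\Gamma|\mathcal R_k|\le\gamma p^{k-1}\sum_{\pi\in\Pi_k}\frac{2(k+1)W_\pi}r\,m_\pi H_\pi^{p-k}.$$
For the last term in (5.7), write
$$x_i^\pi\big(P_k(s_\pi)-P_k(s_\pi-x_i^\pi v_i)\big)=v_i\int_0^1P_{k+1}(s_\pi-\tau x_i^\pi v_i)\,\mathrm d\tau .$$
The coefficients of $\iota(\mathrm dv_i\wedge\omega_\pi)$ contribute at most $m_\pi+m_{\pi,i}$. Applying (5.3) for each $\tau$, and then (5.4), gives
$$\mathbb E_\Gamma|\mathcal B_k-\mathcal C_k|\le\gamma p^{k+1}\sum_{\pi\in\Pi_k}W_\pi\sum_im_{\pi,i}(m_\pi+m_{\pi,i})(H_\pi+m_{\pi,i})^{p-k-2}.$$
Substituting these three estimates into (5.7) and dividing by $\gamma$ proves (5.1). $\square$

From now on, $\epsilon$ is uniform on $\{-1,1\}^n$ and independent of everything else.

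**Lemma 8 (Weighted Walks).** *Let $w(x,y)=w(y,x)\ge0$ be random weights on the edges of the cube, and let $b(x)=\sum_yw(x,y)$. Let $h\ge0$ be a random function on the cube. For integers $p\ge2$ and $0\le l\le k\le p$,*
$$2^{-n}\,\mathbb E\sum_{(x^0,\dots,x^k)}h(x^l)^{p-k}\prod_{a=1}^kw(x^{a-1},x^a)\le\|b(\epsilon)\|_p^k\,\|h(\epsilon)\|_p^{p-k},$$
*where the sum runs over all walks of length $k$.*

*Proof.* The case $k=0$ is an equality. For $k\ge1$, give each walk the mass
$$2^{-n}\prod_{a=1}^kw(x^{a-1},x^a)\Big/\prod_{a=1}^{k-1}b(x^a),$$
taken to be zero if the numerator vanishes. Sum out the vertices successively from both ends, using the symmetry of $w$. This shows that for each $a$, the walks with $x^a=x$ have total mass $2^{-n}b(x)$.

The left side of the lemma is the integral of $h(x^l)^{p-k}\prod_{a=1}^{k-1}b(x^a)$ against this mass and the underlying probability. The integrand has $p-1$ factors, so Hölder's inequality bounds the integral by
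$$\big(\mathbb E\,b(\epsilon)^p\big)^{\frac{k-1}{p-1}}\big(\mathbb E\,b(\epsilon)h(\epsilon)^{p-1}\big)^{\frac{p-k}{p-1}}.$$
The lemma follows from $\mathbb E\,b(\epsilon)h(\epsilon)^{p-1}\le\|b(\epsilon)\|_p\|h(\epsilon)\|_p^{p-1}$. $\square$

*Proof of Theorem 1.* Since $\sum_ig_i(\mathbf Z;Z_i)=\mathbb E[\sum_iD_i\mid\mathbf Z]$, the first claim follows from Jensen's inequality.

For $x\in\{-1,1\}^n$, let $Z_j^x=Z_j$ if $x_j=1$ and $Z_j^x=Z_j'$ otherwise. Define
$$u_i(x)=g_i(\mathbf Z^x;Z_i)-g_i(\mathbf Z^x;Z_i').$$
The pair $(\mathbf Z^x,\mathbf Z^{-x})$ has the law of $(\mathbf Z,\mathbf Z')$. Write $D_i(x)$, $V(x)$ and $\mathsf I_j(x)$ for the quantities of Section 3.2 computed from this pair. Then $x_iu_i(x)=D_i(x)$, so
$$N=\|\Sigma(\epsilon)\|_p,\qquad V(x)=\sum_i\|u_i(x)\|.$$
If $y$ is $x$ with coordinate $j$ flipped, then $\Delta(x,y)\le2\mathsf I_j(x)$.

In the two cases of the theorem, set
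$$\begin{array}{llll}\text{(a)}&r=M/p,&\nu=M\|V\|_{p/2},&K=\frac2p\big\|\sum_j\min\{M,p\,\mathsf I_j\}\big\|_p;\\[3pt]\text{(b)}&r=\infty,&\nu=nM^2,&K=2\sum_j\beta_j.\end{array}$$
We will prove that
$$N\le\max\{pM,\ 3\sqrt{p\nu},\ 64e\,pK\}.\tag{5.8}$$
Note that $N\le nM<\infty$. We may assume $N>pM$. Then $\nu>0$, and $N+kM\le Ne^{k/p}$ for all $k\ge0$. We claim that in both cases, the expectation of (5.1) divided by $2^n$ gives
$$N^p\le2\sum_{k=1}^p(k+1)^3(epK)^kN^{p-k}+2ep\nu\sum_{k=0}^{p-2}(k+1)^3(epK)^kN^{p-k-2}.\tag{5.9}$$

*Case (a).* Use Lemma 8 with the edge weights $\Delta_r$, for which $\|b(\epsilon)\|_p\le K$. Put $h_k(x)=\|\Sigma(x)\|+kM$, so that $\|h_k(\epsilon)\|_p\le Ne^{k/p}$. Since $m_\pi\le kM$ and $pr=M$,
$$\Big(1+\frac{2(k+1)m_\pi}{pr}\Big)H_\pi^{p-k}\le2(k+1)^2\sum_{l=0}^kh_k(x^l)^{p-k}.$$
Lemma 8 now gives the first sum in (5.9).

For the second sum, put
$$h(x)=\max\Big\{\frac{h_{k+1}(x)}{Ne^{(k+1)/p}},\ \sqrt{\frac{MV(x)}\nu}\Big\},$$
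which satisfies $\mathbb E\,h(\epsilon)^p\le2$. We have
$$\sum_im_{\pi,i}\le(k+1)\max_lV(x^l),\qquad m_\pi+m_{\pi,i}\le(k+1)M,\qquad H_\pi+m_{\pi,i}\le\max_lh_{k+1}(x^l).$$
The sum over $i$ in (5.1) is therefore at most
$$(k+1)^2\,\nu\,e^{k+1}N^{p-k-2}\sum_{l=0}^kh(x^l)^{p-k}.$$
Lemma 8 and $\|h(\epsilon)\|_p^{p-k}\le2$ give the second sum in (5.9).

*Case (b).* Fix the directions $j_1,\dots,j_k$. Then $W_\pi\le\prod_l(2\beta_{j_l})$, and these bounds sum to at most $K^k$ over all choices of directions.

Enlarge the sum over paths by allowing every starting vertex and flipping the given coordinates in order. After division by $2^n$, each $x^l$ is uniform and independent of $u$. A maximum over the $k+1$ vertices multiplies an $L_p$-norm by at most $(k+1)^{1/p}$. Hölder's inequality then gives
$$\mathbb EH_\pi^{p-k}\le(k+1)(N+kM)^{p-k}\le(k+1)e^kN^{p-k},$$
$$\mathbb E\big[m_{\pi,i}(m_\pi+m_{\pi,i})(H_\pi+m_{\pi,i})^{p-k-2}\big]\le(k+1)^2M^2e^{k+1}N^{p-k-2}.$$
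Since $r=\infty$, these estimates imply (5.9).

To finish, suppose that $N>64e\,pK$. Divide (5.9) by $N^p$ and use $(k+1)^3\le8^k$:
$$1\le2\sum_{k\ge1}8^{-k}+\frac{2ep\nu}{N^2}\sum_{k\ge0}8^{-k}=\frac27+\frac{16e\,p\nu}{7N^2}.$$
Hence $N^2\le16e\,p\nu/5\le9p\nu$, which proves (5.8).

Since $128e<350$, part (a) follows. Part (b) follows for $p\le n$ because $pM\le M\sqrt{np}$. For $p>n$ it follows from $N\le nM$. $\square$

**Remark 5.** The passage to the cube is classical symmetrization, used for stable sums in [14]. Monotone paths index the simplices of Freudenthal's triangulation [8]. Counting walks along sensitive edges by moments of the sensitivity is an idea used for Boolean functions in [9]. Recursion (5.6) was motivated by the Gaussian change-of-variables formula [17] and is related to moment identities for Skorohod integrals [16]. To our knowledge, the discrete recursion with its cutoff and the resulting Lemma 7 are new. Earlier proofs rely on dyadic partitions [2, 5], fixed-point counting [14] or weak-type estimates [15].

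### 5.2. Proofs of Theorems 2 and 4

*Proof of Theorem 2.* Apply Theorem 1 with $\mathbf Z=S$ and
$$g_i(S;y)=\mathbb E_z\phi(A(S);z)-\phi(A(S);y).$$
Then $\sum_ig_i(S;z_i)=n\operatorname{Gap}(\phi)$, $\|D_i\|\le2M$ and $\mathsf I_j\le2\hat\beta_j$. Part (a), with $2M$ in place of $M$, gives
$$n\|\operatorname{Gap}(\phi)\|_p\le6M\sqrt{np}+2pM+700\,n\mathcal E_p .$$
This proves the moment bound for $p\le n$. For $p>n$, use $\|\operatorname{Gap}(\phi)\|\le2M$. The tail bound follows from (3.1). $\square$

*Proof of Theorem 4.* Use the same $g_i$ with $\phi=f$. Now $D_i=f(A(S);z_i')-f(A(S);z_i)$, so $|D_i|\le M$. Since $f\ge0$,
$$V\le\sum_i\big(f(A(S);z_i')+f(A(S);z_i)\big)=2nF_S(A(S))+\sum_iD_i .$$
Theorem 1(a) therefore gives
$$N\le3\sqrt{2npM\|F_S(A(S))\|_{p/2}}+3\sqrt{pMN}+pM+700\,n\mathcal E_p .$$
Use $3\sqrt{pMN}\le N/2+9pM/2$, rearrange, and divide by $n$. $\square$

### 5.3. Proof of Theorem 3

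We adapt an idea of Dewasurendra [4], in which a ramp reacts to one extreme feature among many. To handle an arbitrary profile, we weight the examples and choose the threshold by exponential tilting.

*Proof of Theorem 3.* Let $z$ be uniform on $\{-1,1\}^d$, with $d$ chosen below. Put $\theta_i=\min\{1,p\beta_i/M\}$ and $\Theta=\sum_i\theta_i$. It suffices to construct an algorithm with values in the unit $\ell_1$-ball such that
$$\|A(S)-A(S^{(i)})\|_{\ell_1}\le\beta_i/M\tag{5.10}$$
always holds, and such that $\Xi:=\sum_i\langle A(S),z_i\rangle\gtrsim\sqrt{np}+\Theta$ with probability $\gtrsim e^{-p}$.

Indeed, the loss $f(\mathbf w;z)=\frac M2(1-\langle\mathbf w,z\rangle)$ then has the required range and stability, and its gap is $M\Xi/(2n)$. For gradients, add a real parameter $a$, use the loss $\exp(-Ma\langle\mathbf w,z\rangle)$, and output $(A(S),0)$. The gradient there is $(0,-M\langle A(S),z\rangle)$. It has the required norm and stability, and the gradient gap has norm $M|\Xi|/n$.

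If $\Theta\le6\sqrt{np}$, take $d=1$ and $A\equiv1$, and apply Lemma A.2.

Now assume $\Theta>6\sqrt{np}$. Let $X=\sum_i\theta_i\epsilon_i$ and $E=\{\sum_i\epsilon_i\ge\Theta/2\}$. Under the measure with density $e^X/\mathbb Ee^X$, the signs are independent with means $\tanh\theta_i\ge3\theta_i/4$. By Chebyshev's inequality, the complement of $E$ has tilted probability at most $16n/\Theta^2<1/2$. Therefore
$$\int_{\mathbb R}e^\tau\,\mathbb P(E,\,X\ge\tau+p)\,\mathrm d\tau=e^{-p}\,\mathbb E[e^X\mathbb I_E]\ge\frac{e^{-p}}2\int_{\mathbb R}e^\tau\,\mathbb P(X>\tau)\,\mathrm d\tau .$$
Both integrands vanish for $\tau\ge\max X$. Hence there is a $\tau$ with
$$\mu:=\mathbb P(X>\tau)>0,\qquad\mathbb P(E,\,X\ge\tau+p)\ge e^{-p}\mu/2 .$$

Take $d=\lceil1/(2\mu)\rceil$ and $X_k=\sum_i\theta_iz_{i,k}$ for $k\in[d]$. Define
$$A(S)_k=\min\Big\{1,\ \frac1{8p}\Big(X_k-\max\big(\{\tau\}\cup\{X_l:l\ne k\}\big)\Big)_+\Big\}.$$
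At most one coordinate of $A(S)$ is nonzero. Replacing $z_i$ moves each $X_k$ by at most $2\theta_i$, so it moves each output coordinate by at most $\theta_i/(2p)$. At most two output coordinates move, which proves (5.10).

Let $E_k$ be the event that $\sum_iz_{i,k}\ge\Theta/2$, $X_k\ge\tau+p$, and $X_l\le\tau$ for all $l\ne k$. On $E_k$ we have $A(S)_k\ge1/8$, so $\Xi\ge\Theta/16\gtrsim\sqrt{np}+\Theta$. These events are disjoint and the features are independent. Thus
$$\mathbb P\Big(\bigcup_kE_k\Big)\ge\frac{d\mu e^{-p}}2(1-\mu)^{d-1}\ge\frac{e^{-p}}8,$$
where we used $d\mu\ge1/2$ and $(d-1)\mu\le1/2$. $\square$

## 6. Proofs on Stochastic Gradient Descent

*Proof of Lemma 5.* Let $\mathbf w_t^{(i)}$ be the iterates on $S^{(i)}$, and let $\Psi_t$ be the update map of that run at time $t$. If $j_t\ne i$, then $\mathbf w_{t+1}=\Psi_t(\mathbf w_t)$. If $j_t=i$, then $\|\mathbf w_{t+1}-\Psi_t(\mathbf w_t)\|=\eta_t\zeta_t$. Hence
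$$\|\mathbf w_{t+1}-\mathbf w_{t+1}^{(i)}\|\le\xi_t\|\mathbf w_t-\mathbf w_t^{(i)}\|+\eta_t\zeta_t\mathbb I_{[j_t=i]}.$$
Iterating this inequality proves the lemma. $\square$

*Proof of Corollary 6.* Condition on the indices. For $\phi=\nabla f$ we have $M=G$, and Lemma 5 gives $\hat\beta_i\le L\sum_{t:j_t=i}\alpha_t\zeta_t$. The map $s\mapsto\min\{G,s\}$ is subadditive on $[0,\infty)$, so
$$\sum_i\min\{G,p\hat\beta_i\}\le\sum_t\min\{G,pL\alpha_t\zeta_t\}.$$
Apply Theorem 2, take the $L_p$-norm over the indices, and use (3.1). The bound for function values follows in the same way from Theorem 4, with $\hat\beta_i\le G\sum_{t:j_t=i}\alpha_t\zeta_t$.

In the convex case we can take $\alpha_t=\eta_t$, which gives item 1. For item 2, the estimate $\prod_{s=t+1}^T(1+a/s)\le(T/t)^a$ gives $L\alpha_t\le aT^at^{-1-a}$. Since $\zeta_t\le2G$,
$$\mathfrak T\le\frac{2G}n\int_0^\infty\min\{1,apT^as^{-1-a}\}\,\mathrm ds=\frac{2G}n\Big(1+\frac1a\Big)(apT^a)^{\frac1{1+a}}.\qquad\square$$

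## 7. Conclusion

We have shown that one moment of the truncated mean influence controls the same moment of the generalization gap, for bounded losses and gradients, with no logarithmic factor. Together with the lower bound, this determines the optimal rate for every pointwise stability profile.

Two questions remain open here. One is whether the maximum over test points in the influences can be replaced by an average. The other is whether $MV$ in Theorem 1(a) can be replaced by $\sum_i\|D_i\|^2$.

## Appendix

### A. Useful Inequalities in Probability

**Lemma A.1** ([5, Lemma A.3]). *Let $g$ be an $\mathcal H$-valued function of independent random variables. Suppose that changing the $j$-th variable changes $g$ by at most $\beta_j$ in norm. Then, for $p\ge1$,*
$$\|g-\mathbb Eg\|_p\le(\sqrt2+1)\Big(p\sum_j\beta_j^2\Big)^{1/2}.$$

**Lemma A.2** ([13], case of equal coefficients). *There is a universal $c_0>0$ such that, for independent uniform signs $\epsilon_1,\dots,\epsilon_n$ and $1\le p\le n$,*
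$$\mathbb P\Big(\sum_{i=1}^n\epsilon_i\ge c_0\sqrt{np}\Big)\ge c_0e^{-p}.$$
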